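# Noise Stability of General Attention Layers and Deep Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Zhang and Yoshida computed the Gaussian noise stability of one attention layer at infinite width and fixed context length, for the identity and for an i.i.d. Gaussian query–key matrix. We strengthen their result in two ways. First, we prove one formula for every query–key matrix. Its error is $O(\log n/\sqrt r)$, where $n$ is the context length and $r$ is the stable rank, and the resulting condition $r\gg\log^2 n$ is optimal. Second, we find the exact long-context noise stability of random Transformers of any fixed depth $L$, with $H$ heads, residual connections, ReLU layers and layer normalization. The answer is an explicit recurrence for the fraction of tokens whose attention history survives the noise. It determines the limiting Hermite spectrum: the degree needed to capture all but a small fraction $\varepsilon$ of the spectral mass is of order $(2H+1)^{2L}\log n/\varepsilon^2$.

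## 1 Introduction

A network is spectrally simple if most of its Hermite mass lies in low degrees. Noise stability, the correlation between the outputs on an input and on a noisy copy, is the generating function of that mass. Haris et al. (2026) proposed it as a measure of simplicity bias in Transformers.

Their main results on attention (Theorems 5.2 and 5.3) concern one layer with query–key matrix $W$, input correlation $\rho$ and a unit value vector. As the width $d$ grows with $n$ fixed, the stability tends to $\rho$ if $W=I_d$, and to $\rho s(\rho)$ if $W$ has i.i.d. standard Gaussian entries. Here $s(\rho)$ is the probability that two $\rho^2$-correlated standard Gaussian vectors in $\mathbb R^n$ have their maximum at the same coordinate.

These results give no rate and apply only to special matrices. They also cannot be iterated, because the output tokens of a layer are no longer independent Gaussians. For deeper networks, Haris et al. give interval bounds and a proxy recurrence, and report that the recurrence can disagree with their experiments. We address all three restrictions.

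### 1.1 Our Contributions

1. We prove a **non-asymptotic formula for every query–key matrix** (Theorem 3.1). It contains both theorems above, and its range of validity cannot be enlarged (Proposition 3.2).
2. We compute the **exact limiting stability at every fixed depth** for Gaussian weights, at all noise levels, whenever $n\to\infty$ and $d\gg\log^3 n$ (Theorem 4.1).
3. We derive the **limiting Hermite spectrum** of these networks, with the sharp constant in its tail (Theorem 4.2).

### 1.2 Related Work

**Signal Propagation.** Correlation maps for feed-forward networks go back to Cho and Saul (2009) and Poole et al. (2016). Hron et al. (2020) study wide attention on a fixed number of tokens. Noci et al. (2022) and Giorlandino and Goldt (2025) follow the average similarity between tokens of one sequence, the latter through the random energy model. We compare two sequences, and find that their average similarity is not enough. Counting the units that a perturbation has not reached is an idea from random Boolean networks (Derrida and Pomeau, 1986).

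**Attention at Long Contexts.** Bruno et al. (2026) obtain extreme-value limits for attention weights and outputs. Hayase and Karakida (2026) prove a Gaussian equivalence for spectra of multi-head attention. The closest work is Yang (2026), who computes overlaps between different rows of one layer in fixed dimension, including a concurrence formula for unequal causal prefixes. That paper does not treat growing dimension or several layers.

**Gaussian Extremes.** We use the limit of Hüsler and Reiss (1989) for strongly correlated pairs. Dombry et al. (2018) study the probability that two maxima occur at the same index. Our function $\Psi$ is an instance of their Theorem 2, and $\Psi(1,\cdot)$ is their Example 6. We handle dependence by the comparison method of Berman (1964) and Piterbarg (1996). The new step is to show that the structure these tools need is reproduced by each Transformer block.

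## 2 Setup

Let $X,Z\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and let $Y=\rho X+\sqrt{1-\rho^2}\,Z$ with $\rho\in(0,1)$. We write their rows as column vectors $x_k,z_k,y_k$. An *attention layer* is
$$f(X)=\sigma(XWX^T)\,XW_V,$$
where $\sigma$ is the row-wise softmax. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $C$ denotes an absolute constant.

Let $\mathbb S=\{x\in\mathbb R^d:\sum_a x_a=0,\ \|x\|^2=d\}$. Layer normalization $\mathrm{LN}$ subtracts the coordinate mean and rescales onto $\mathbb S$. It sends constant vectors to a fixed point of $\mathbb S$. A *block* maps tokens $x_1,\dots,x_n$ to $x_1^+,\dots,x_n^+$ by
$$
\begin{aligned}
o_{i,h}&=\sum_k\sigma(\tau XW_hX^T)_{ik}\,x_k,\\
\hat x_i&=\mathrm{LN}\Big(\sqrt{1-\alpha}\,x_i+\sqrt{\alpha/H}\sum_{h=1}^H V_ho_{i,h}\Big),\\
x_i^+&=\mathrm{LN}\big(\lambda\hat x_i+\mathrm{ReLU}(U\hat x_i)\big).
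\end{aligned}
$$
All matrices are $d\times d$ and independent. The entries of $W_h$ are i.i.d. $\mathcal N(0,1)$, and those of $V_h$ and $U$ are i.i.d. $\mathcal N(0,1/d)$. We allow any $\tau\ge d^{-1/2}$.

The *Transformer* $F$ applies $\mathrm{LN}$ to each token and then $L$ independent blocks. The parameters $L$, $H$, $\lambda\ge0$ and $\alpha\in(0,1]$ are fixed, and we assume $\alpha<1$ or $H\ge2$. The choice $\tau=\alpha=1$, $\lambda=0$ is a normalized version of the residual-free model of Haris et al.

### 2.1 Noise Stability and Spectral Concentration

For fixed weights, define
$$\mathrm{Stab}_\rho(F)=\frac1d\sum_{j=1}^d\mathbb E_{X,Y}[F(X)_{ij}F(Y)_{ij}]=\sum_{k\ge0}\rho^kw_k .$$
This does not depend on $i$, since $F$ commutes with permutations of the tokens. The number $w_k$ is the Hermite mass in degree $k$, averaged over output coordinates. Normalization gives $\sum_kw_k=1$. We write $T_\varepsilon(F)$ for the least $T$ with $\sum_{k\ge T}w_k\le\varepsilon$.

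## 3 Noise Stability of a General Attention Layer

For $W\ne0$, let $\beta=\|W\|_F$, and let $r=\beta^2/\|W\|_{\rm op}^2$ be the stable rank. Take independent Gaussian pairs $(P_k,P_k')$, $k\in[n]$, each with correlation $\rho^2$ and with marginals
$$P_1,P_1'\sim\mathcal N\big(\operatorname{tr}W,\ \beta^2+\operatorname{tr}(W^2)\big),\qquad P_k,P_k'\sim\mathcal N(0,\beta^2)\quad(k\ge2).$$
The first pair models the score that a token gives to itself. Set
$$s_W(\rho)=\mathbb E\langle\sigma(P),\sigma(P')\rangle .$$
This quantity depends on $W$ through only three numbers.

**Theorem 3.1 (Arbitrary Weights).** *For all $n\ge2$, $d\ge1$, $\rho\in(0,1)$, all matrices $W\neq0$ and $W_V$, and all $i\in[n]$, $j\in[d]$,*
$$\Big|\mathbb E[f(X)_{ij}f(Y)_{ij}]-\rho\,s_W(\rho)\,\|(W_V)_{:,j}\|^2\Big|\le C\,\frac{\log n}{\sqrt r}\,\|(W_V)_{:,j}\|^2 .$$

*Proof Sketch.* Given the query token, the scores of the other tokens are exactly Gaussian. Integration by parts shows that the expected overlap of two attention rows is Lipschitz in the parameters of these scores, uniformly in the temperature. We may therefore replace the parameters by their typical values, and the self-score by a Gaussian. Appendix A gives the details. ∎

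**The Positive Semidefinite Case.** If $W\succeq0$, then $\operatorname{tr}W\ge\beta\sqrt r$. When $r\gg\log^2n$ and $\operatorname{tr}W\gg\log n$, the score $P_1$ exceeds all others by $(1-o_{\mathbb P}(1))\operatorname{tr}W$, so $s_W(\rho)\to1$. This covers the identity case of Haris et al., and the low-rank case $W=UU^T$ that they discuss informally.

**The Unstructured Case.** If $W$ has i.i.d. standard Gaussian entries, then $\beta\sim d$ and $r\ge d/5$ with high probability. Also $\operatorname{tr}W=O_{\mathbb P}(\sqrt d)$ and $\operatorname{tr}(W^2)=O_{\mathbb P}(d)$. Lemma A.1 lets us give the first pair the law of the others, and then replace softmax by argmax. So their formula $\rho s(\rho)$ holds for a single draw of $W$, with error $O_{\mathbb P}(\log n/\sqrt d)$ uniformly in $\rho$.

The error in Theorem 3.1 vanishes when $r\gg\log^2n$. No weaker condition on the stable rank suffices.

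**Proposition 3.2.** *For every $c>0$ and $\rho\in(0,1)$, there are layers with $n\to\infty$, $\log n/\sqrt r\to c$ and $\|(W_V)_{:,j}\|=1$ for which the left side in Theorem 3.1 stays bounded away from zero.*

The construction is in Appendix B.

## 4 Exact Stability Propagation in Deep Transformers

### 4.1 A Recurrence for Intact Tokens

The stability of ReLU under correlation $c$ is
$$K(c)=\tfrac1{2\pi}\big(\sqrt{1-c^2}+c(\pi-\arccos c)\big)$$
(Cho and Saul, 2009; Haris et al., Theorem 5.1). Define
$$\kappa(c)=\frac{\lambda^2c+K(c)-K(0)}{\lambda^2+K(1)-K(0)},\qquad \chi=\kappa'(1),\qquad \mu(c)=\kappa((1-\alpha)c).$$
Since $K'(c)=(\pi-\arccos c)/(2\pi)$, the map $\kappa$ is $C^1$, increasing and convex on $[-1,1]$. It fixes $0$ and $1$, so $|\kappa(c)|\le|c|$. Also $1<\chi\le\pi/(\pi-1)$. We write $\mu^\ell$ for the $\ell$-fold iterate of $\mu$.

For $p\in[0,1]$ and $t\ge0$, put $\theta=\sqrt{8t}$ and
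$$\Psi(p,t)=\mathop{\mathbb E}_{g\sim\mathcal N(0,1)}\left[\frac{p}{1-p\Phi(-g)+e^{\theta^2/2-\theta g}\big(1-p\Phi(g-\theta)\big)}\right].$$

**Theorem 4.1 (Every Fixed Depth).** *Let $n\to\infty$ with $d/\log^3n\to\infty$, and let $\rho=\rho_n\in(0,1)$. The following limits hold in probability over the weights.*

*(i) Suppose $(1-\rho)\log n\to t<\infty$. Define*
$$p_0=1,\qquad u_\ell=\Psi(p_\ell,\chi^\ell t),\qquad p_{\ell+1}=p_\ell\,u_\ell^H,$$
*and let $q_{\ell,m}=\mu^{L-1-\ell}(\kappa(1-\alpha m/H))$. Then*
$$\mathrm{Stab}_\rho(F)\to\mathcal S_L(t):=p_L+\sum_{\ell=0}^{L-1}p_\ell\sum_{m=1}^H\binom Hm(1-u_\ell)^mu_\ell^{H-m}\,q_{\ell,m}.$$

*(ii) Suppose $(1-\rho)\log n\to\infty$ and $\rho\to\rho_*$. Then $\mathrm{Stab}_\rho(F)\to\mu^L(\rho_*)$.*

*Proof Sketch.* Run the network on $X$ and on $Y$. Call a token *intact* if its two versions have correlation $1-O(1/\log n)$, and *broken* otherwise. With high probability, a head selects the same key in both runs only if the query and the key are both intact. For an intact query this happens with probability $u_\ell$, and the token stays intact when it happens in all $H$ heads. Attention makes the tokens dependent. We show that after discarding $o(n)$ tokens, each token is appreciably correlated with only $n^{o(1)}$ others, which is too few to affect the largest scores. Appendix C gives the details. ∎

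Every sequence $\rho_n$ has a subsequence of type (i) or (ii), so the theorem covers all noise levels.

**Why the Average Correlation Is Not Enough.** Suppose we fed the average correlation after each block into the one-block formula, as if the tokens were fresh Gaussians. For $t>0$ the first block gives $\mathcal S_1(t)<1$, so all later blocks would fall under (ii). The prediction would be $\mu^{L-1}(\mathcal S_1(t))\le(1-\alpha)^{L-1}$. The true value $\mathcal S_L(t)$ tends to $1$ as $t\to0$. The averaged recurrence is therefore wrong by a constant already at depth two.

### 4.2 The Hermite Spectrum

Define $c_\ell=\chi^{\ell/2}+2H\sum_{j<\ell}c_j$ for $\ell\ge0$, and
$$A_L=H\sqrt{8/\pi}\,\sum_{\ell=0}^{L-1}c_\ell(1-q_{\ell,1}).$$

**Theorem 4.2 (Sharp Spectral Concentration).** *Let $n\to\infty$ with $d/\log^3n\to\infty$. The measure that puts mass $w_k$ at $k/\log n$ converges weakly, in probability, to a probability measure $\omega_L$ with Laplace transform $\mathcal S_L$. It satisfies*
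$$\omega_L((x,\infty))\sim\frac{A_L}{\sqrt{\pi x}}\quad(x\to\infty),\qquad \alpha(2H+1)^{L-1}\le A_L\le(2H+1)^L .$$
*In particular, for each $\gamma\in(0,1)$ and each sufficiently small fixed $\varepsilon>0$, with probability tending to one,*
$$(1-\gamma)\frac{A_L^2\log n}{\pi\varepsilon^2}\le T_\varepsilon(F)\le(1+\gamma)\frac{A_L^2\log n}{\pi\varepsilon^2}.$$

*Proof Sketch.* Suppose a small fraction $\delta$ of the tokens is broken. A head of an intact token is disrupted if a broken key wins in either run, which has probability about $2\delta$. Each block therefore multiplies the broken fraction by about $2H+1$. This gives $1-\mathcal S_L(t)\sim A_L\sqrt t$, and a Tauberian theorem converts the expansion into a tail estimate. Appendix D gives the details. ∎

## 5 Conclusion

At stable rank above $\log^2n$, the noise stability of an attention layer depends on only three statistics of its query–key matrix. In a deep random Transformer, it is governed by the fraction of intact tokens. The relevant Hermite degrees stay logarithmic in the context length at every fixed depth, with a constant that grows exponentially in the depth.

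The deep result concerns unmasked attention with large logits, as in the unstructured case of Haris et al. It uses the fact that normalization removes the mean of the ReLU output. It does not cover softer attention, depth growing with $n$, or a single head without a residual connection, where tokens merge.

## A Proof of Theorem 3.1

### A.1 Preliminaries

Let $g,\tilde g$ be independent standard Gaussian vectors indexed by $2,\dots,n$, and let $g'=g\cos\psi+\tilde g\sin\psi$. For $h_1,h_2\in\mathbb R$ and $\beta_1,\beta_2>0$, put $a=\sigma(h_1,\beta_1g)$ and $a'=\sigma(h_2,\beta_2g')$. Define two functions of $(h_1,h_2,\beta_1,\beta_2,\psi)$ with values in $[0,1]$:
$$\Gamma_1=\mathbb E[a_1a_1'],\qquad\Gamma_2=\mathbb E\sum_{k\ge2}a_ka_k'.$$

**Lemma A.1.** *For $m,l\in\{1,2\}$,*
$$|\partial_{h_l}\Gamma_m|\le\frac{C\sqrt{\log n}}{\beta_l},\qquad|\partial_{\beta_l}\Gamma_m|\le\frac{C\log n}{\beta_l},\qquad|\partial_\psi\Gamma_m|\le C\sqrt{\log n}.$$
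*Moreover, $\mathbb E[1-\max_ka_k]\le C\sqrt{\log n}/\beta_1$.*

*Proof.* The derivative of softmax in a direction $w$ has $\ell_1$ norm
$$\sum_ka_k\Big|w_k-\sum_la_lw_l\Big|\le2\sum_ka_k(1-a_k)|w_k|.\tag{1}$$
Gaussian integration by parts gives
$$\beta_1\sum_{k\ge2}\mathbb E[a_k(1-a_k)]=\mathbb E\sum_{k\ge2}a_kg_k\le C\sqrt{\log n},\tag{2}$$
$$\beta_1\sum_{k\ge2}\mathbb E[a_k(1-a_k)|g_k|]=\mathbb E\sum_{k\ge2}a_k\big(g_k|g_k|-\operatorname{sign}g_k\big)\le C\log n.\tag{3}$$
The inequalities use $\sum_ka_k=1$ and $\mathbb E\max_kg_k^2\le C\log n$. The same bounds hold for $(a',g',\beta_2)$.

Each derivative of $\Gamma_m$ is bounded by the expected $\ell_1$ norm of the corresponding derivative of $a$ or $a'$. For $h_l$, use (1), (2) and
$$a_1(1-a_1)=\sum_{k\ge2}a_1a_k\le\sum_{k\ge2}a_k(1-a_k).$$
For $\beta_l$, use (1) and (3). For $\psi$, the vector $\partial_\psi g'$ is standard Gaussian and independent of $g'$, so (1) and (2) apply. Finally, $1-\max_ka_k\le\sum_ka_k(1-a_k)\le2\sum_{k\ge2}a_k(1-a_k)$. ∎

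Let $d_W$ denote the 1-Wasserstein distance.

**Lemma A.2.** *Let $B$ be symmetric, and let $x,y$ be $\rho$-correlated standard Gaussian vectors. The pair $(x^TBx,y^TBy)$ is within $C\|B\|_{\rm op}$ in $d_W$ of the Gaussian pair with means $\operatorname{tr}B$, variances $2\|B\|_F^2$ and correlation $\rho^2$.*

*Proof.* Assume $B\ne0$. Let $\zeta$ be a standard Gaussian vector and $M_1,M_2$ symmetric matrices, and suppose the variables $Q_l=\zeta^TM_l\zeta-\operatorname{tr}M_l$ have identity covariance. Corollary 3.6 of Nourdin et al. (2010) gives
$$d_W\big((Q_1,Q_2),\mathcal N(0,I_2)\big)^2\le\sum_{l,m}\operatorname{Var}\big(\tfrac12\langle\nabla Q_l,\nabla Q_m\rangle\big).$$
Each summand equals $\operatorname{Var}(2\zeta^TM_lM_m\zeta)\le8\|M_lM_m\|_F^2\le4\|M_l\|_{\rm op}^2$.

Write $x,y=\sqrt{(1+\rho)/2}\,\zeta_1\pm\sqrt{(1-\rho)/2}\,\zeta_2$ with independent standard Gaussian $\zeta_1,\zeta_2$. The sum and difference of the two quadratic forms are
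$$(1+\rho)\zeta_1^TB\zeta_1+(1-\rho)\zeta_2^TB\zeta_2\qquad\text{and}\qquad2\sqrt{1-\rho^2}\,\zeta_1^TB\zeta_2 .$$
They are uncorrelated, with standard deviations at most $3\|B\|_F$. After standardization, their matrices have operator norm at most $\|B\|_{\rm op}/\|B\|_F$. Apply the bound above and undo the standardization. ∎

### A.2 Proving the Theorem

By symmetry and scaling, take $i=1$ and let $v=(W_V)_{:,j}$ be a unit vector. Write $x,y,z$ for $x_1,y_1,z_1$, and put $\xi=\langle x,v\rangle$ and $\xi'=\langle y,v\rangle$. Let $\delta=\log n/\sqrt r$. Since $r\ge1$ and $n\ge2$, both $\sqrt{\log n/r}$ and $\log n/r$ are $O(\delta)$.

**Step 1: the query plane.** Let $Q=[W^Tx,\,W^Tz]\in\mathbb R^{d\times2}$ and $\Delta=\|Q^TQ/\beta^2-I_2\|_{\rm op}$. The matrix $Q^TQ$ has mean $\beta^2I_2$, and its entries have variance at most $2\|WW^T\|_F^2\le2\beta^4/r$. Hence $\mathbb E\Delta^2\le C/r$.

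Split $v=v_\parallel+v_\perp$ along the column space of $Q$. If $\Delta\le1/2$, then $\|v_\parallel\|^2\le2\|Q^Tv\|^2/\beta^2$. Therefore
$$\mathbb E\|v_\parallel\|^2\le4\|Wv\|^2/\beta^2+\mathbb P(\Delta>1/2)\le C/r .$$

**Step 2: separating values from scores.** Condition on $x,z$. The two attention rows have the law of $(a,a')$ in Section A.1, with
$$h_1=x^TWx,\quad h_2=y^TWy,\quad\beta_1=\|W^Tx\|,\quad\beta_2=\|W^Ty\|,\quad\cos\psi=\rho\cos\Theta,$$
where $\Theta$ is the angle between $W^Tx$ and $W^Ty$. We have
$$f(X)_{1j}=a_1\xi+\sum_{k\ge2}a_k\langle x_k,v_\perp\rangle+\sum_{k\ge2}a_k\langle x_k,v_\parallel\rangle,$$
and similarly for $Y$.

The last sum is bounded in absolute value by $\max_{k\ge2}|\langle x_k,v_\parallel\rangle|$, so its second moment is $O(\log n/r)$. Conditionally, the pairs $(\langle x_k,v_\perp\rangle,\langle y_k,v_\perp\rangle)$ are centered, independent of each other and independent of all scores. The first two terms therefore have total second moment at most $2$. By Cauchy–Schwarz and $\mathbb E[1-\|v_\perp\|^2]\le C/r$,
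$$\mathbb E[f(X)_{1j}f(Y)_{1j}]=\mathbb E[\xi\xi'\,\Gamma_1]+\rho\,\mathbb E\Gamma_2+O(\delta).\tag{4}$$

**Step 3: fixing the scales and the angle.** Suppose $\Delta\le1/2$. By polar decomposition, $Q=\beta OM$ with $O$ an isometry and $\|M-I_2\|_{\rm op}\le\Delta$. The two queries are the images under $Q$ of the unit vectors $(1,0)$ and $(\rho,\sqrt{1-\rho^2})$. The map $M$ turns any vector by at most $\arcsin\Delta\le2\Delta$. Thus
$$|\beta_l/\beta-1|\le\Delta,\qquad|\Theta-\arccos\rho|\le4\Delta .$$
The map $\Theta\mapsto\arccos(\rho\cos\Theta)$ is 1-Lipschitz, so $|\psi-\arccos(\rho^2)|\le4\Delta$.

Let $\bar\Gamma_m(h_1,h_2)=\Gamma_m(h_1,h_2,\beta,\beta,\arccos(\rho^2))$. Lemma A.1 gives $|\Gamma_m-\bar\Gamma_m|\le C\Delta\log n$, and this bound is trivial when $\Delta>1/2$. By Cauchy–Schwarz, (4) remains true with $\bar\Gamma_m$ in place of $\Gamma_m$.

**Step 4: the self-score.** By Lemma A.1, each $\bar\Gamma_m$ is Lipschitz with constant $C\sqrt{\log n}/\beta$. Let $B=(W+W^T)/2$, so that $\|B\|_{\rm op}\le\beta/\sqrt r$.

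Replace the components $(\xi,\xi')$ of $(x,y)$ along $v$ by an independent copy $(\tilde\xi,\tilde\xi')$. The resulting self-scores $(\tilde h_1,\tilde h_2)$ have the law of $(h_1,h_2)$ and are independent of $(\xi,\xi')$. The difference
$$h_1-\tilde h_1=2(\xi-\tilde\xi)\,v^TB(x-\xi v)+(\xi^2-\tilde\xi^2)\,v^TBv$$
has $L^2$ norm at most $C\|B\|_{\rm op}$, and so does $h_2-\tilde h_2$. Hence $\mathbb E[\xi\xi'\bar\Gamma_1]=\rho\,\mathbb E\bar\Gamma_1+O(\delta)$, and
$$\mathbb E[f(X)_{1j}f(Y)_{1j}]=\rho\,\mathbb E\big[(\bar\Gamma_1+\bar\Gamma_2)(h_1,h_2)\big]+O(\delta).$$
Finally, $\operatorname{tr}B=\operatorname{tr}W$ and $2\|B\|_F^2=\beta^2+\operatorname{tr}(W^2)$. By Lemma A.2, replacing $(h_1,h_2)$ with $(P_1,P_1')$ costs $O(\delta)$. The expectation then equals $s_W(\rho)$. ∎

## B Proof of Proposition 3.2

### B.1 Preliminaries on Gaussian Extremes

Define $b_n$ by $n(1-\Phi(b_n))=1$. We use the following classical facts (Leadbetter et al., 1983).

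- We have $b_n^2=2\log n-\log\log n+O(1)$.
- For standard normal $g$, the density of $b_n(g-b_n)$, multiplied by $n$, tends to $e^{-x}$ locally uniformly. It is at most $2e^{-x}$ for large $n$.
- The two largest of $n-o(n)$ independent copies of $b_n(g-b_n)$ converge in law to the two largest points of a Poisson process with intensity $e^{-x}dx$.

Put $b_n^-=\sqrt{2\log n-4\log\log n}$. For each fixed $A$ we have $b_n^-\le b_n-A/b_n$ for large $n$.

If $(g,g')$ is a standard Gaussian pair with correlation at most $c\ge0$, the tail bound for $g+g'$ gives
$$\mathbb P(g\ge b,\ g'\ge b)\le e^{-b^2/(1+c)}\qquad(b>0).\tag{5}$$

### B.2 Proving the Proposition

Let $m\sim(\log n/c)^2$ be even, and let $J$ be an antisymmetric orthogonal $m\times m$ matrix. Fix $w\in\mathbb R$, put $\vartheta=\sqrt m\,(b_n+w/b_n)$, and take
$$W=\Lambda\Big(J\oplus\frac\vartheta NI_N\oplus0\Big),\qquad d=m+N+1 .$$
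Let the value vector be the last basis vector. The values are then independent of the scores, so the stability is $\rho$ times the expected overlap of the two attention rows.

For fixed $n$, let $N\to\infty$ and then $\Lambda\to\infty$. The stable rank tends to $m$. The expected overlap tends to the probability that the vectors $(\vartheta,\|\bar x\|g)$ and $(\vartheta,\|\bar y\|g')$ have the same maximizer. Here $\bar x,\bar y$ are the first $m$ coordinates of the two query tokens. Given them, the pairs $(g_k,g_k')$ are i.i.d. standard Gaussian pairs with correlation at most $\rho$. The limit of $s_W(\rho)$ has the same form, with both norms replaced by $\sqrt m$ and with correlation $\rho^2$. Choose $N$ and $\Lambda$ so that these three limits are attained within $1/n$.

Now let $n\to\infty$. The maxima of $g$ and $g'$ exceed $b_n^-$ with high probability. By (5) and a union bound, they occur at the same index with probability $o(1)$. So only the first coordinate contributes as a common maximizer.

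By the central limit theorem,
$$\big(b_n(\vartheta/\|\bar x\|-b_n),\ b_n(\vartheta/\|\bar y\|-b_n)\big)\Rightarrow\big(w-\sqrt2cN_1,\ w-\sqrt2cN_2\big),$$
where $(N_1,N_2)$ is a standard Gaussian pair with correlation $\rho^2$. Joint exceedances are negligible by (5). The expected overlap therefore tends to
$$\mathbb E\exp\big(-e^{-w}(e^{\sqrt2cN_1}+e^{\sqrt2cN_2})\big),$$
while $s_W(\rho)\to\exp(-2e^{-w})$. As functions of $e^{-w}$, these are the Laplace transforms of a nonconstant variable and of the constant $2$. They differ for some $w$. ∎

## C Proof of Theorem 4.1

Throughout this appendix, $\langle x,y\rangle_d=x^Ty/d$. The assumption on $d$ says that $\sqrt{\log n/d}=o(1/\log n)$.

### C.1 Preliminaries

The first lemma is the Berman–Piterbarg comparison inequality, in the form that we need.

**Lemma C.1.** *Let $\zeta,\zeta'$ be centered Gaussian vectors with unit variances and covariance matrices $\Sigma,\Sigma'$. Let $T\subset[b,\infty)$ be finite, with $b>0$. Suppose $\Xi(x)\in[0,1]$ depends only on the indicators $\mathbf 1\{x_k>w\}$, $w\in T$. With $c_{kl}=\max(|\Sigma_{kl}|,|\Sigma'_{kl}|)$,*
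$$|\mathbb E\,\Xi(\zeta)-\mathbb E\,\Xi(\zeta')|\le|T|^2\sum_{k<l:\ \Sigma_{kl}\ne\Sigma'_{kl}}\frac{|\Sigma_{kl}-\Sigma'_{kl}|}{\sqrt{1-c_{kl}^2}}\,e^{-b^2/(1+c_{kl})}.$$

*Proof.* We may assume both matrices are positive definite. Otherwise, take convex combinations with the identity and pass to the limit, using that $\Xi$ is almost surely continuous at $\zeta$ and $\zeta'$.

The Gaussian density $\varphi_s$ with covariance $s\Sigma+(1-s)\Sigma'$ satisfies
$$\partial_s\varphi_s=\sum_{k<l}(\Sigma_{kl}-\Sigma'_{kl})\,\partial_k\partial_l\varphi_s .$$
Multiply by $\Xi$ and integrate by parts in coordinates $k$ and $l$. The function $\Xi$ has mixed jumps only at points $(w,w')\in T^2$, and each has size at most $2$. So $|\int\Xi\,\partial_k\partial_l\varphi_s|$ is at most twice the sum of the bivariate marginal density over $T^2$. Each value of that density is at most $e^{-b^2/(1+c_{kl})}/(2\pi\sqrt{1-c_{kl}^2})$. Integrate over $s\in[0,1]$. ∎

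**Lemma C.2.** *Consider at most $2n$ vectors $v_k=m_k+\zeta_k\in\mathbb R^d$. Suppose that:*

- *each $m_k$ is deterministic, has coordinate sum zero and satisfies $\langle m_k,m_k\rangle_d=O(1)$;*
- *the $d$ families $(\zeta_{k,a})_k$, $a\in[d]$, are i.i.d., with centered $O(1)$-subgaussian entries;*
- *$\mathbb E\langle v_k,v_k\rangle_d=c+O(1/n)$ for a constant $c>0$.*

*Then with probability $1-o(1)$, uniformly in $k,l$,*
$$\langle\mathrm{LN}(v_k),\mathrm{LN}(v_l)\rangle_d=c^{-1}\mathbb E\langle v_k,v_l\rangle_d+o(1/\log n).$$

*Proof.* Consider the coordinate mean of $\zeta_k$ and the products $\langle m_k,\zeta_l\rangle_d$ and $\langle\zeta_k,\zeta_l\rangle_d$. By the Hoeffding and Bernstein inequalities, each is within $O(\sqrt{\log n/d})$ of its expectation with probability $1-O(n^{-3})$. Take a union bound, then center and normalize. ∎

### C.2 The Inductive Hypothesis

A *configuration* consists of tokens $x_k^s\in\mathbb S$, where $k\in[n]$ and $s\in\{0,1\}$ labels the two runs. Write
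$$G_{kl}^{ss'}=\langle x_k^s,x_l^{s'}\rangle_d,\qquad R_k=G_{kk}^{01},\qquad M_{kl}=\max_{s,s'}|G_{kl}^{ss'}|\quad(k\ne l).$$
A *profile* is a triple $(t,p,\nu)$, where $t\ge0$, $p\in[0,1]$, and $\nu$ is a finitely supported measure on $[0,1]$ of mass $1-p$.

**Definition C.3.** A configuration is *$(\eta,\delta)$-close* to $(t,p,\nu)$ if we can discard at most $\delta n$ tokens so that the remaining ones, called *regular*, satisfy three conditions.

1. $M_{kl}\le1-\eta$ for all $k\ne l$.
2. For each $k$, at most $n^\delta$ indices $l\neq k$ have $M_{kl}>\delta/\log n$.
3. They split into an *intact* class and one *broken* class for each atom $c$ of $\nu$, with sizes within $\delta n$ of $pn$ and $\nu(\{c\})n$. Intact tokens satisfy $|(1-R_k)\log n-t|\le\delta$. Broken tokens of level $c$ satisfy $|R_k-c|\le\delta$ and $(1-R_k)\log n\ge1/\delta$.

A sequence of random configurations *follows* the profile if there is $\eta\in(0,1)$ such that, for every $\delta>0$, it is $(\eta,\delta)$-close with probability tending to one.

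Nothing is assumed about discarded tokens, except that they lie in $\mathbb S$. They remain in the network and compete for attention.

### C.3 One Attention Head

Fix deterministic configurations that are $(\eta,\delta_n)$-close to $(t,p,\nu)$, with $\delta_n\to0$. Put $\epsilon_n=\delta_n/\log n$ and $D_n=n^{\delta_n}$. Call distinct regular tokens $k,l$ *adjacent* if $M_{kl}>\epsilon_n$. Each token is adjacent to at most $D_n$ others.

In a given head, the normalized scores $S^s_{ik}=(x_i^s)^TW_hx_k^s/d$ are jointly Gaussian, with unit variances and
$$\mathbb E[S_{ik}^sS_{jl}^{s'}]=G_{ij}^{ss'}G_{kl}^{ss'}.\tag{6}$$
The logits are $\tau d\,S_{ik}^s$. Let $k^s(i)$ be the *winner* of row $i$ in run $s$, that is, a key with the largest score.

Row $i$ has a *match* if $k^0(i)=k^1(i)$ and this key is intact. The row is *clean* if:

- in each run, the winner is regular, has score at least $b_n^-$, and has attention weight at least $1-1/n$;
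- the row has a match, or its two winners are distinct and non-adjacent.

**Lemma C.4.** *Uniformly over regular $i$, row $i$ is clean with probability $1-o(1)$. It has a match with probability $\Psi(p,t)+o(1)$ if $i$ is intact, and $o(1)$ if $i$ is broken. Uniformly over distinct non-adjacent regular $i,j$, the two match indicators have covariance $o(1)$.*

*Proof.* It suffices to treat an arbitrary sequence of such pairs $i,j$, since every regular token belongs to one. Rescale the scores in these two rows by $\xi=b_n(S-b_n)$.

**Step 1: reduction to independent pairs.** Each of the two queries and each regular key give a pair of scores, one for each run. The *independent array* gives every pair its true law but makes the pairs independent.

Fix a finite grid $T\subset\mathbb R$, and record which grid points each rescaled score exceeds. By (6), scores in different pairs have correlation at most $\epsilon_n$ in absolute value, unless they have the same query and adjacent keys. There are $O(nD_n)$ such exceptions, each with absolute correlation at most $1-\eta$.

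The lowest threshold $b=b_n+(\min T)/b_n$ satisfies $e^{-b^2}=O(n^{-2}\log n)$ and $\epsilon_nb^2\to0$. By Lemma C.1, the total variation distance between the records of the true and the independent array is at most
$$O(\epsilon_n\log n)+D_n\,n^{1-2/(2-\eta)+o(1)}=o(1).$$
Also, the probability that some discarded key exceeds $\min T$ is $o(n)\cdot O(1/n)=o(1)$.

In the independent array, each row of each run consists of $n-o(n)$ i.i.d. scores. Given $\gamma>0$, Section B.1 lets us choose $T$ so that the following event has probability at least $1-\gamma$ for large $n$: in each of the four rows, two grid points lie between the largest and the second largest score. This event, and the winners on it, are determined by the record.

Since $\gamma$ is arbitrary, the joint laws of the four winners in the two arrays are $o(1)$ apart in total variation. In the true array, with probability at least $1-\gamma-o(1)$, each winner is regular, has $\xi>\min T$, and leads in $\xi$ by a positive constant depending on $T$. Its lead in logits is then at least a constant times $\tau d/b_n\ge\sqrt d/b_n\gg\log n$. This proves the first requirement of cleanness.

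By (5), the probability that two adjacent keys have scores at least $b_n^-$ in the two runs of row $i$ is at most $nD_n\,n^{-2/(2-\eta)+o(1)}=o(1)$. So the two winners are adjacent with probability $o(1)$.

**Step 2: one pair.** We now work in row $i$ of the independent array. The pair $(\xi^0_k,\xi^1_k)$ of key $k$ has correlation $c=R_iR_k$. Given $\xi^0_k=x$,
$$\xi_k^1=cx-(1-c)b_n^2+b_n\sqrt{1-c^2}\,g,\qquad g\sim\mathcal N(0,1).$$

Suppose $i$ or $k$ is broken. Then $(1-c)b_n^2\to\infty$, and the conditional variance is at most $2(1-c)b_n^2$. So $\xi_k^1\to-\infty$ in conditional probability. By dominated convergence, $n\,\mathbb P(\xi^0_k>x,\ \xi^1_k>y)\to0$ for fixed $x,y$, uniformly over such $k$. The two maxima are tight, so the probability that one of these keys wins both runs is $o(1)$. This completes the proof of cleanness and settles broken queries.

Suppose $i$ and $k$ are both intact. Then $(1-c)b_n^2\to4t=\theta^2/2$. So the conditional law of $\xi_k^1$ converges to that of $x+\Delta$, where $\Delta=\theta g-\theta^2/2$. Hence
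$$n\,\mathbb P(\xi_k^0>x,\ \xi_k^1>y)\to\int_x^\infty e^{-w}\,\mathbb P(w+\Delta>y)\,dw=\mathbb E\min(e^{-x},e^{\Delta-y})=:J(x,y).$$

**Step 3: the match probability.** Let $i$ be intact. By independence and inclusion–exclusion, the probability that all keys other than a given one have $\xi^0\le x$ and $\xi^1\le y$ tends to $e^{-V(x,y)}$, where
$$V(x,y)=e^{-x}+e^{-y}-pJ(x,y).$$
The convergence is locally uniform, by monotonicity and continuity of the limit.

Sum over the $pn+o(n)$ intact candidates for the common winner. First restrict the winning score in run $0$ to $[-A,A]$, and then let $A\to\infty$, using tightness of the maximum. The match probability tends to
$$p\int_{\mathbb R}e^{-x}\,\mathbb E\,e^{-V(x,x+\Delta)}\,dx=\mathbb E\frac p{V(0,\Delta)},$$
because $V(x,x+\Delta)=e^{-x}V(0,\Delta)$. A Gaussian integral gives $J(0,\Delta)=\Phi(-g)+e^{-\Delta}\Phi(g-\theta)$, so this limit is $\Psi(p,t)$.

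Rows $i$ and $j$ are independent in the independent array. Together with Step 1, this proves the covariance claim. ∎

### C.4 One Block

**Lemma C.5.** *Suppose the input of a block is independent of its weights and follows $(t,p,\nu)$. Let $u=\Psi(p,t)$. Then the output follows $(\chi t,\,pu^H,\,\nu^+)$. Here $\nu^+$ is the image of $\nu$ under $\mu$ plus, for each $m\in[H]$, an atom at $\kappa(1-\alpha m/H)$ of mass $p\binom Hm(1-u)^mu^{H-m}$.*

*Proof.* We first take deterministic inputs as in Section C.3.

**Step 1: choosing the tokens to discard.** In a given head, call a regular key $k$ *high* for $i$ if $S^s_{ik}\ge b_n^-$ for some $s$. Call distinct regular tokens $i,j$ *linked* if, in some head, a high key of $i$ and a high key of $j$ are equal or adjacent.

In addition to the tokens already discarded, discard a regular token $i$ in any of the following cases.

- (a) Its row is not clean in some head, or it is broken and has a match in some head.
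- (b) It is linked to more than $D_n\log^5n$ tokens that are not adjacent to it.
- (c) We have $\alpha=1$, and some other regular token shares a high key with $i$ both in head 1 and in head 2.

Case (a) has probability $o(1)$ by Lemma C.4. For distinct non-adjacent $i,j$, equations (5) and (6) give
$$\mathbb P(i,j\text{ are linked})\le4Hn(D_n+1)\,e^{-(b_n^-)^2/(1+\epsilon_n)}=O(D_n\log^4n/n).$$
So (b) has probability $O(1/\log n)$ by Markov's inequality.

In one head, $i$ and $j$ share a high key with probability at most $4n\,e^{-(b_n^-)^2/(1+M_{ij})}$. This is at most $n^{-1+o(1)}$ for non-adjacent tokens, and at most $n^{-\eta/2+o(1)}$ for adjacent ones. The heads are independent, so (c) has probability at most $n^{-1+o(1)}+D_nn^{-\eta+o(1)}=o(1)$.

By Markov's inequality, we discard $o_{\mathbb P}(n)$ tokens in total. The choice depends only on the matrices $W_h$.

**Step 2: the new inner products.** Condition on the $W_h$, and let $k_h^s(i)$ be the winner in head $h$. For a retained token $i$, the head output $o^s_{i,h}$ is within $2/n$ of $x^s_{k^s_h(i)}$ in the norm of $\langle\cdot,\cdot\rangle_d$.

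Apply Lemma C.2 to the attention sublayer, using the randomness of the $V_h$. Then condition on the $V_h$ and apply it to the vectors $\lambda\hat x+\mathrm{ReLU}(U\hat x)-(2\pi)^{-1/2}\mathbf 1$. The subtracted vector centers the ReLU term and does not affect $\mathrm{LN}$. Since $\kappa$ is Lipschitz, with probability $1-o(1)$ we obtain
$$\langle x_i^{+,s},x_j^{+,s'}\rangle_d=\kappa\Big((1-\alpha)G_{ij}^{ss'}+\frac\alpha H\sum_{h=1}^HG^{ss'}_{k_h^s(i),\,k_h^{s'}(j)}\Big)+o(1/\log n),\tag{7}$$
uniformly over retained $i,j$ and over $s,s'$.

**Step 3: conditions 1 and 2.** Let $i\ne j$ be retained, and recall that $|\kappa(c)|\le|c|$.

If $\alpha<1$, the argument of $\kappa$ in (7) is at most $1-(1-\alpha)\eta$ in absolute value. If $\alpha=1$, rule (c) gives a head in which the winners of $i$ and $j$ are distinct regular keys, so the bound is $1-\eta/H$. Condition 1 therefore holds with some $\eta^+>0$ that depends only on $\eta,\alpha,H$.

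If $i$ and $j$ are neither adjacent nor linked, every inner product on the right of (7) is at most $\epsilon_n$ in absolute value. By rule (b), at most $D_n(1+\log^5n)=n^{o(1)}$ other tokens $j$ remain. This proves condition 2.

**Step 4: condition 3.** Take $i=j$ and $(s,s')=(0,1)$ in (7). The inner product of the winners is $1-t/\log n+o(1/\log n)$ in a head with a match, and $O(\epsilon_n)$ in any other head. There are three cases.

- If $i$ is intact and all heads match, then $R_i^+=1-\chi t/\log n+o(1/\log n)$.
- If $i$ is intact and exactly $m\ge1$ heads fail to match, then $R_i^+\to\kappa(1-\alpha m/H)<1$.
- If $i$ is broken of level $c$, then $R_i^+\to\mu(c)<1$.

By Lemma C.4 and independence of the heads, the number of failing heads of an intact token converges in law to $\mathrm{Binomial}(H,1-u)$. These numbers are asymptotically independent for non-adjacent pairs, and only $o(n^2)$ pairs are adjacent. Chebyshev's inequality gives the claimed class sizes.

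**Step 5: random inputs.** If a random input follows the profile, there is a deterministic sequence $\delta_n\to0$ such that it is $(\eta,\delta_n)$-close with probability tending to one. Fix $\delta>0$. For each $n$, choose an $(\eta,\delta_n)$-close input that maximizes, to within $1/n$, the probability that the output is not $(\eta^+,\delta)$-close to the new profile. Steps 1–4 show that this probability tends to zero. Conditioning on the input completes the proof. ∎

### C.5 Proving the Theorem

By Lemma C.2, with high probability the normalized inputs satisfy $M_{kl}=o(1/\log n)$ and $R_k=\rho+o(1/\log n)$ uniformly. In case (i) they follow $(t,1,0)$. In case (ii) they follow $(0,0,\nu_0)$, where $\nu_0$ is the unit mass at $\rho_*$.

Apply Lemma C.5 to each of the $L$ blocks. Let $\bar R$ be the average of $R_k$ over all output tokens. It converges in probability to $p_L+\int c\,d\nu_L(c)$, where $p_L$ and $\nu_L$ come from the final profile.

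In case (i), a token that breaks in block $\ell+1$ with $m$ failing heads ends at level $q_{\ell,m}$, so the limit is $\mathcal S_L(t)$. In case (ii), the limit is $\mu^L(\rho_*)$.

Since $|\bar R|\le1$, the convergence also holds in $L^1$ over weights and inputs jointly. By permutation symmetry, $\mathrm{Stab}_\rho(F)=\mathbb E_{X,Y}\bar R$. Jensen's inequality now gives convergence in $L^1$ over the weights. ∎

## D Proof of Theorem 4.2

**Step 1: expansion at $t=0$.** The denominator in the definition of $\Psi$ is $V(0,\Delta)$. It is at least $1$, because $J(0,y)\le e^{-y}$. For $p,\theta\in[0,1]$, its derivatives in $p$ and $\theta$ are bounded by $Ce^{C|g|}$. So $\Psi$ is continuously differentiable in $(p,\theta)$ on this square.

At $\theta=0$ we have $\Psi=p/(2-p)$. At $(p,\theta)=(1,0)$, the derivative in $\theta$ is
$$-\mathbb E[\varphi(g)-g\Phi(-g)]=-2\,\mathbb E\varphi(g)=-1/\sqrt\pi .$$
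Therefore
$$1-\Psi(p,t)=2(1-p)+\sqrt{8t/\pi}+o(1-p+\sqrt t).$$
Induction on $\ell$ gives, as $t\to0$,
$$1-p_\ell=H\sqrt{8t/\pi}\sum_{j<\ell}c_j+o(\sqrt t),\qquad1-u_\ell=c_\ell\sqrt{8t/\pi}+o(\sqrt t).$$
In $\mathcal S_L$, the coefficients of the $q_{\ell,m}$ sum to $1-p_L$, and those with $m\ge2$ are $O(t)$. Hence
$$1-\mathcal S_L(t)\sim A_L\sqrt t .\tag{8}$$

**Step 2: the size of $A_L$.** We have $c_0=1$ and $c_\ell=(2H+1)c_{\ell-1}+(\sqrt\chi-1)\chi^{(\ell-1)/2}$. Since $1<\sqrt\chi<5/4$,
$$1\le\frac{c_\ell}{(2H+1)^\ell}\le1+\frac{\sqrt\chi-1}{2H+1-\sqrt\chi}\le\frac87 .$$
Also $\alpha/H\le1-q_{\ell,1}\le1$. Keeping only the term $\ell=L-1$ gives $A_L\ge\alpha(2H+1)^{L-1}$. Summing the geometric series gives $A_L\le\frac47\sqrt{8/\pi}\,(2H+1)^L\le(2H+1)^L$.

**Step 3: the limiting measure.** The Laplace transform of the rescaled spectral measure at $t>0$ is $\mathrm{Stab}_\rho(F)$ with $\rho=e^{-t/\log n}$. By Theorem 4.1, it tends in probability to $\mathcal S_L(t)$.

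Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $t>0$. It then holds for all $t>0$, since Laplace transforms are monotone and $\mathcal S_L$ is continuous. As $\mathcal S_L(0+)=1$, the continuity theorem gives weak convergence to a probability measure $\omega_L$ with transform $\mathcal S_L$.

Karamata's Tauberian theorem (Bingham et al., 1987, Corollary 8.1.7) states that a probability measure $\omega$ on $[0,\infty)$ satisfies $1-\int e^{-tx}d\omega(x)\sim A\sqrt t$ as $t\to0$ if and only if $\omega((x,\infty))\sim A/\sqrt{\pi x}$ as $x\to\infty$. With (8), this gives the tail of $\omega_L$.

Finally, let $x_\pm=(1\pm\gamma/2)A_L^2/(\pi\varepsilon^2)$. For small $\varepsilon$,
$$\omega_L([x_+,\infty))<\varepsilon<\omega_L((x_-,\infty)).$$
By the portmanteau theorem, $x_-\log n\le T_\varepsilon(F)\le x_+\log n+1$ with probability tending to one. This implies the stated bounds. ∎
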